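\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{example}{{\bf Example}}
\newtheorem{definition}{{\bf Definition}}

\title{Limits on representation under strong support monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Strong support monotonicity asks that a set of winners remain elected
when a voter adds all of them to her ballot. We study how large a group
of voters with a common candidate can be left without a representative
under this axiom. For counting rules the answer is asymptotically one
third of the electorate. With $k\ge 3$ seats and at least $2k$
candidates, every counting rule that satisfies the axiom can ignore a
fraction $\frac{k-1}{3k-1}$ of the voters, and one of them never ignores
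more than $\frac{k+1}{3k+1}$. We also characterize the concave counting
rules that satisfy the axiom. We then consider the stronger version in
which the voter may already approve part of the set. Under this version
every Pareto optimal rule can ignore almost half of the voters, and every
resolute rule, with no further assumption, can ignore a fraction
$\Omega(1/\log k)$ in elections with $k+1$ candidates. Justified
representation would require a fraction below $1/k$.
\end{abstract}

\section{Introduction}

A rule that elects a committee from approval ballots is usually expected
to do two things. It should respond correctly to support, so that winners
are not harmed by additional approvals. It should also give a voice to
large minorities. The best known minimal form of the second requirement
is justified representation (JR)~\cite{aziz}: with $n$ voters and $k$
seats, no group of $n/k$ voters who share a candidate may be left without
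a representative.

S\'anchez-Fern\'andez and Fisteus~\cite{sff} formalized the first
requirement for sets of winners. Their strong axioms say that a set of
winners stays elected when it receives the approval of a new voter, or of
an existing voter who did not approve any of its members. They proved that
every counting rule satisfies the first axiom. Among the rules that they
examined, the second is satisfied only by Approval Voting (AV) and
Satisfaction Approval Voting (SAV), and each of these can ignore half of
the electorate. They asked whether the second axiom can be reconciled with
proportionality. Lackner and Skowron~\cite{book} repeat the question for
very weak forms of proportionality.

In this paper we treat the question quantitatively. The \emph{threshold}
of a rule is the largest fraction of the voters that can share a candidate
and still obtain no representative. We prove the following results.

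\begin{itemize}
\item
{\bf Counting rules}. We determine which concave counting rules satisfy
the second axiom. For Thiele rules with non-increasing weights and at
least $2k$ candidates, the answer is a single inequality. For arbitrary
counting rules with that many candidates, the best threshold compatible
with the axiom tends to $1/3$ as $k$ grows. So AV and SAV can be improved
within this class, but only by a constant factor.

\item
{\bf Pareto optimal rules}. Suppose that the voter is allowed to approve
part of the set beforehand. We call the resulting axiom
\emph{unrestricted}. No Pareto optimal rule that satisfies it improves on
the threshold $1/2$ of AV.

\item
{\bf Resolute rules}. Every resolute rule that satisfies the unrestricted
axiom has threshold $\Omega(1/\log k)$ with $k+1$ candidates. It therefore
misses JR by a factor $\Omega(k/\log k)$, while AV misses it by a factor
$k/2$. This bound assumes no anonymity, neutrality or efficiency.
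\end{itemize}

Under the original axiom of~\cite{sff}, our lower bound covers counting
rules only. We do not settle the question of that paper for arbitrary
rules.

Section~\ref{sec:prelim} gives the definitions.
Sections~\ref{sec:counting} and~\ref{sec:comp} deal with the original
axiom, and Section~\ref{sec:unres} with the unrestricted one. The last two
sections compare our results with earlier work and list open questions.

\section{Preliminaries}
\label{sec:prelim}

An election $\mathcal{E}=(N,C,\mathcal{A},k)$ has voters
$N=\{1,\ldots,n\}$, a set $C$ of $m>k$ candidates, and a profile
$\mathcal{A}=(A_1,\ldots,A_n)$. As in~\cite{sff}, a ballot $A_i$ may be any
subset of $C$, including the empty set. A \emph{committee} is a set of $k$
candidates. A rule $R$ returns a non-empty set $R(\mathcal{E})$ of winning
committees. It is \emph{resolute} if this set is always a singleton. It is
\emph{Pareto optimal} if, for a winning committee $W$, there is never a
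committee $W'$ with $|A_i\cap W'|\ge|A_i\cap W|$ for all $i$ and strict
inequality for some $i$. In each of our results $C$ and $k$ are fixed and
the electorate varies.

For a non-empty $G\subseteq C$, the election $\mathcal{E}_{\Delta G}$ has
one more voter, whose ballot is $G$. The election $\mathcal{E}_{i+G}$ is
obtained by replacing $A_i$ with $A_i\cup G$.

\begin{definition}
\label{def:mon}
A rule $R$ {\em preserves} $G$ from $\mathcal{E}$ to $\mathcal{E}'$ if
both of the following hold: (i) when some committee in $R(\mathcal{E})$
contains $G$, so does some committee in $R(\mathcal{E}')$; (ii) when every
committee in $R(\mathcal{E})$ contains $G$, so does every committee in
$R(\mathcal{E}')$. The rule satisfies
\begin{itemize}
\item {\em strong support monotonicity with population increase} (strong
SMWPI) if it always preserves $G$ from $\mathcal{E}$ to
$\mathcal{E}_{\Delta G}$;
\item {\em strong support monotonicity without population increase}
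(strong SMWOPI) if it preserves $G$ from $\mathcal{E}$ to
$\mathcal{E}_{i+G}$ whenever $A_i\cap G=\emptyset$;
\item {\em unrestricted SMWOPI} if it always preserves $G$ from
$\mathcal{E}$ to $\mathcal{E}_{i+G}$.
\end{itemize}
\end{definition}

The first two axioms are those of~\cite{sff}. The third is what one obtains
by reading literally the definition in~\cite{book}, which ranges over all
sets of candidates. Example~\ref{ex:sav} shows that it is strictly stronger
than the second.

\begin{definition}
A committee $W$ {\em ignores} a non-empty set of voters $N^*$ if
$\bigcap_{i\in N^*}A_i\ne\emptyset$ and $A_i\cap W=\emptyset$ for all
$i\in N^*$. For given $C$ and $k$, the {\em threshold} $\tau(R)$ is the
supremum of $|N^*|/n$ over all elections and all sets $N^*$ ignored by some
winning committee. A rule satisfies {\em justified representation} (JR) if
no winning committee ever ignores $n/k$ or more voters.
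\end{definition}

JR implies $\tau(R)\le 1/k$. Proportional and extended justified
representation (PJR and EJR) imply JR~\cite{aziz,pjr}, so a larger
threshold excludes them too.

{\bf Counting rules}. A \emph{counting function} is a real function
$f(x,y)$, for $0\le x\le k$ and $0\le y\le m$, that is non-decreasing in
$x$. The rule $r_f$ returns all the committees $W$ that maximize
\begin{displaymath}
s_f(W,\mathcal{E})=\sum_{i\in N}f(|A_i\cap W|,|A_i|).
\end{displaymath}
We use the following known fact: every counting rule satisfies strong
SMWPI~\cite[Theorem~1]{sff}.

Only the values of $x$ with $\max(0,y+k-m)\le x\le\min(y,k)$ can occur, and
we call them \emph{feasible} for $y$. When $x-1$ and $x+1$ are both
feasible, the \emph{second difference} at $(x,y)$ is
\begin{displaymath}
f(x+1,y)-2f(x,y)+f(x-1,y).
\end{displaymath}
We call $f$ \emph{linear} if all its second differences are zero, and
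\emph{concave} if none is positive. AV has $f(x,y)=x$ and SAV has
$f(x,y)=x/y$ for $y>0$, so both are linear.

{\bf Thiele rules}. These are the counting rules with
$f(x,y)=w_1+\cdots+w_x$ for non-negative weights $w_1,\ldots,w_k$. The
weights $w_j=1/j$ give Proportional Approval Voting (PAV), and the weights
$(1,0,\ldots,0)$ give the Chamberlin--Courant rule (CC).

Table~\ref{tab:summary} collects our bounds on the threshold.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|} \hline
{\bf SMWOPI} & {\bf Rules} & {\bf Lower bound} & {\bf Upper bound}\\ \hline
Strong & Counting ($m\ge 2k$) & $\frac{k-1}{3k-1}$ (Thm.~\ref{th:lower})
 & $\frac{k+1}{3k+1}$ (Thm.~\ref{th:avcc})\\ \hline
Strong & Resolute & -- & $\frac13$ (Thm.~\ref{th:reserved})\\ \hline
Unrestricted & Pareto optimal & $\frac12$ (Thm.~\ref{th:pareto})
 & $\frac12$ (AV)\\ \hline
Unrestricted & Resolute ($m=k+1$) & $\Omega(\frac{1}{\log k})$
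 (Thm.~\ref{th:log}) & $\frac12$ (AV)\\ \hline
\end{tabular}
\caption{\label{tab:summary}Bounds on the best threshold in each class of
rules, for $k\ge3$}
\end{table}

\section{Support monotonicity of counting rules}
\label{sec:counting}

Suppose that a voter with ballot $A$ adds a set $G$ that is disjoint from
$A$. The score of a committee $W$ then changes by
\begin{displaymath}
\gamma(W)=f(|(A\cup G)\cap W|,\,|A|+|G|)-f(|A\cap W|,\,|A|).
\end{displaymath}
We say that $f$ satisfies the \emph{gain condition} if
\begin{equation}
\gamma(W)\ge\gamma(W')
\label{eq:gain}
\end{equation}
for all disjoint $A$ and $G$ and all committees $W,W'$ with $G\subseteq W$
and $G\not\subseteq W'$.

\begin{lemma}
\label{lem:suff}
If $f$ is linear or satisfies the gain condition, then $r_f$ satisfies
strong SMWOPI.
\end{lemma}

\begin{proof}
Assume the gain condition. Let $W\supseteq G$ be a winning committee and
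let $W'\not\supseteq G$. The lead of $W$ over $W'$ is non-negative, and it
is positive if every winning committee contains $G$. By~\eqref{eq:gain}
this lead does not shrink, which gives (i) and (ii).

Now let $f$ be linear. On feasible arguments, $f(x,y)=v(y)x+u(y)$ with
$v(y)\ge0$. Give each candidate $c$ the score
$\sum_{i:c\in A_i}v(|A_i|)$. The winning committees are the sets of $k$
candidates with the highest scores. Let $\sigma$ be the lowest score in
$G$. Some winning committee contains $G$ exactly when at most $k-|G|$
candidates outside $G$ score more than $\sigma$. Every winning committee
contains $G$ exactly when at most $k-|G|$ candidates outside $G$ score at
least $\sigma$. After the change each member of $G$ has gained
$v(|A|+|G|)$, and no other candidate has gained more. Hence neither count
increases.
\end{proof}

A linear rule may violate the gain condition at no cost, because two
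committees that differ in several members can never be its only winners.
The next lemma shows that non-linear rules do not have this protection.

\begin{lemma}
\label{lem:isolate}
Let $f$ be non-linear, let $W\ne W'$ be committees, and assume that
$|W\setminus W'|\le2$ or that $f$ is concave. For every ballot $A$ there is
an election in which voter $1$ casts $A$, both $W$ and $W'$ win, and no
third committee can be made to win by changing the ballot of voter $1$.
\end{lemma}

\begin{proof}
Write $S=W\cap W'$, $X=W\setminus W'$, $Y=W'\setminus W$ and $t=|X|=|Y|$.
Call a committee $V$ \emph{intermediate} if
$S\subseteq V\subseteq W\cup W'$. Fix a ballot size $y$ for which $f$ has a
non-zero second difference. For $Z\subseteq C$, let $\mathcal{P}(Z)$ be the
profile with one voter for each ballot of size $y$ that contains $Z$. By
symmetry, the score of a committee $V$ in $\mathcal{P}(Z)$ depends only on
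$|Z|$ and $|V\cap Z|$.

\emph{Step 1: a profile $\mathcal{L}$ whose winners are the intermediate
committees.} Take a committee $V$ and candidates $z\in V$ and $e\notin V$,
and replace $z$ with $e$. A ballot $B$ of $\mathcal{P}(\{z\})$ loses
nothing if $e\in B$. Otherwise it loses $f(x,y)-f(x-1,y)\ge0$, where
$x=|B\cap V|$. Every $x$ such that $x-1$ and $x$ are feasible arises in this
way, and $f(\cdot,y)$ is not constant on its feasible values. So the total
loss is some $\lambda>0$. In other words, $\mathcal{P}(\{z\})$ gives a bonus
$\lambda$ to the committees that contain $z$.

Let $\mathcal{L}$ consist of two copies of $\mathcal{P}(\{z\})$ for each
$z\in S$ and one copy for each $z\in X\cup Y$. Up to an additive constant,
the score of $V$ in $\mathcal{L}$ is
$\lambda(|V\cap S|+|V\cap(W\cup W')|)$. This is largest exactly when $V$ is
intermediate.

\emph{Step 2: a profile $\mathcal{Q}$ in which $W$ and $W'$ tie and beat all
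other intermediate committees.} If $t=1$ there are no others, and
$\mathcal{Q}$ can be empty.

Suppose that $t=2$, and let the second difference at $(x,y)$ be
$\delta\ne0$. Feasibility gives $0\le x-1\le k-2$ and
$0\le y-x-1\le m-k-2$. We can therefore choose a set $T$ made of $x-1$
members of $S$ and $y-x-1$ candidates outside $W\cup W'$. Together, the
ballots $T\cup X$ and $T\cup Y$ give $f(x+1,y)+f(x-1,y)$ to each of $W$ and
$W'$, and $2f(x,y)$ to every other intermediate committee. If $\delta>0$,
let $\mathcal{Q}$ consist of these two ballots. If $\delta<0$, let it consist
of all the other ballots of size $y$. This reverses the comparison, since
all committees tie in $\mathcal{P}(\emptyset)$.

Suppose finally that $t\ge3$, so that $f$ is concave. Let $p_j$ be the score
in $\mathcal{P}(\{z,z'\})$ of a committee that contains $j$ of the two
candidates $z,z'$. Choose two further candidates $e,e'$ and a set $T$ of
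$k-2$ candidates distinct from these four. Then $p_2-2p_1+p_0$ is the sum,
with signs $+,-,-,+$, of the scores of
\begin{displaymath}
T\cup\{z,z'\},\quad T\cup\{z,e'\},\quad T\cup\{e,z'\},\quad T\cup\{e,e'\}.
\end{displaymath}
A ballot that contains $e$ or $e'$ contributes zero to this sum. Any other
ballot $B$ contributes the second difference at $(|B\cap T|+1,y)$, and every
second difference for size $y$ arises in this way. Hence
$p_2-2p_1+p_0=-\mu$ for some $\mu>0$. Let $\mathcal{Q}$ consist of the
profiles $\mathcal{P}(\{z,z'\})$ for all $z\in X$ and $z'\in Y$. An
intermediate committee with $j$ members of $X$ has $t-j$ members of $Y$, so
its score is $t^2p_1-\mu j(t-j)$. This is largest exactly for $j=0$ and
$j=t$.

\emph{Step 3: the election.} Let $M$ be the maximum of $|f|$. Take enough
copies of $\mathcal{Q}$ for $W$ and $W'$ to lead the other intermediate
committees by more than $4M$. Then add enough copies of $\mathcal{L}$ for
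them to lead all remaining committees by more than $4M$. Finally, let $\pi$
be a permutation of $C$ that exchanges $X$ with $Y$ and fixes the other
candidates, and add voters $1$ and $2$ with ballots $A$ and $\pi(A)$. These
two voters keep $W$ and $W'$ tied. Whatever ballots they cast, they
contribute at most $4M$ to any difference of scores.
\end{proof}

\begin{theorem}
\label{th:char}
Let $f$ be a concave counting function. Then $r_f$ satisfies strong SMWOPI
if and only if $f$ is linear or satisfies the gain condition.

If $f$ is any non-linear counting function and $r_f$ satisfies strong
SMWOPI, then the gain condition holds for all pairs of committees with
$|W\setminus W'|\le2$.
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:suff}. For the other claims, let $f$ be
non-linear and take $A$, $G$, $W$ and $W'$ as in the gain condition. In the
election of Lemma~\ref{lem:isolate}, let voter $1$ add $G$. By condition
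(i), some winning committee of the new election contains $G$, and this
committee can only be $W$. As $W$ and $W'$ were tied before the change,
$\gamma(W)\ge\gamma(W')$.
\end{proof}

\begin{corollary}
\label{cor:thiele}
Let $m\ge2k$ and $h=\lceil k/2\rceil$. The Thiele rule with weights
$w_1\ge\cdots\ge w_k\ge0$ satisfies strong SMWOPI if and only if
\begin{displaymath}
w_1+\cdots+w_{h-1}\le w_{k-h+1}+\cdots+w_k .
\end{displaymath}
\end{corollary}

\begin{proof}
If all the weights are equal, the rule is linear and the inequality holds.
Otherwise $f$ is concave and non-linear, so the axiom is equivalent to the
gain condition. Let $|G|=g$. Then $\gamma(W)$ is at least the sum of the
last $g$ weights, and $\gamma(W')$ is at most the sum of the first $g-1$.
Both bounds are attained when $A=W\setminus G$ and $W'$ consists of $g-1$
members of $G$ and $k-g+1$ candidates outside $W$. The gain condition
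therefore says that
\begin{displaymath}
D(g)=(w_{k-g+1}+\cdots+w_k)-(w_1+\cdots+w_{g-1})
\end{displaymath}
is non-negative for $1\le g\le k$. The difference
$D(g+1)-D(g)=w_{k-g}-w_g$ is non-positive for $g<h$ and non-negative for
$g\ge h$. So $D$ is smallest at $h$.
\end{proof}

For instance, with $m\ge 2k$ both PAV and CC satisfy the axiom for $k\le2$
and fail it for every $k\ge3$.

\section{Compatibility with representation}
\label{sec:comp}

We now bound the threshold of all the counting rules that satisfy the axiom,
whether or not they are concave.

\begin{theorem}
\label{th:lower}
Let $k\ge3$ and $m\ge2k$. Every counting rule that satisfies strong SMWOPI
has threshold at least $\frac{k-1}{3k-1}$. In particular, if $k\ge4$ it fails
JR.
\end{theorem}

\begin{proof}
If $f$ is linear, take two voters with disjoint ballots of size $k$. The
ballot of the first voter is a winning committee that ignores the second, so
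$\tau(r_f)\ge1/2$.

Let $f$ be non-linear and put $\rho=f(1,1)-f(0,1)\ge0$. Fix a committee $W$,
two members $a,b\in W$, and a committee $W'$ with $W\setminus W'=\{a,b\}$.
Theorem~\ref{th:char}, applied with $A=\{a\}$ and $G=W\setminus\{a\}$, gives
$f(k,k)-f(1,1)\ge f(k-2,k)-f(0,1)$. Equivalently,
\begin{displaymath}
\bigl(f(k,k)-f(k-1,k)\bigr)+\bigl(f(k-1,k)-f(k-2,k)\bigr)\ge\rho ,
\end{displaymath}
so one of the two terms is at least $\rho/2$. Choose distinct candidates
$c,e_1,e_2$ outside $W$.

Suppose that the first term is at least $\rho/2$. Let two voters approve $W$
and let one voter approve $\{c\}$. Compared with $W$, any other committee
loses at least $\rho$ from the first two voters and gains at most $\rho$ from
the third. So $W$ wins, and $\tau(r_f)\ge1/3$.

Suppose that the second term is at least $\rho/2$. For each $z\in W$ and
$j\in\{1,2\}$, let one voter approve $(W\setminus\{z\})\cup\{e_j\}$. Add
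$k-1$ voters who approve $\{c\}$, so that $n=3k-1$. Each of the first $2k$
voters approves $k-1$ members of $W$.

Consider a committee $V$ that contains $c$, and let $r=|W\setminus V|\ge1$.
At most $r-1$ of $e_1,e_2$ belong to $V$. The voter associated with $(z,j)$
approves
\begin{displaymath}
k-1-r+[z\notin V]+[e_j\in V]
\end{displaymath}
members of $V$, where a bracket is $1$ if its condition holds and $0$
otherwise. This number never exceeds $k-1$. It equals $k-1$ for two voters if
$r=1$, for at most two if $r=2$, and for none if $r\ge3$. So, in passing from
$W$ to $V$, at least $2k-2$ voters lose at least $\rho/2$ each, and the only
gain is $(k-1)\rho$ from the supporters of $c$.

Thus $W$ scores at least as much as every committee that contains $c$. Some
winning committee therefore omits $c$ and ignores $k-1$ of the $3k-1$ voters.
Finally, $\frac{k-1}{3k-1}>\frac1k$ for $k\ge4$.
\end{proof}

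The constant $1/3$ cannot be increased. Let AV+CC be the Thiele rule with
weights $(2,1,\ldots,1)$. Its score is the sum of the AV score and the number
of voters who have a representative.

\begin{theorem}
\label{th:avcc}
AV+CC is Pareto optimal, satisfies strong SMWPI and strong SMWOPI, and has
threshold at most $\frac{k+1}{3k+1}$.
\end{theorem}

\begin{proof}
The rule is Pareto optimal because its weights are positive, and it satisfies
strong SMWPI because it is a counting rule. If $G\subseteq W$ and
$G\not\subseteq W'$, then $\gamma(W)\ge|G|$ and
$\gamma(W')\le(|G|-1)+1$. Lemma~\ref{lem:suff} gives strong SMWOPI.

Suppose that a winning committee $W$ ignores $s$ voters who approve $c$. At
most $n-s$ voters have a representative, so some $a\in W$ is the only
representative of at most $(n-s)/k$ voters. Removing $a$ lowers the score by
at most $(n-s)(1+1/k)$. Adding $c$ then raises it by at least $2s$. Since $W$
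is optimal, $2s\le(n-s)(1+1/k)$, that is, $s/n\le\frac{k+1}{3k+1}$.
\end{proof}

The threshold $1/3$ can also be reached without optimizing over committees.

{\bf AV with a reserved seat}. Fix an order of the candidates to break all
ties. Rank the candidates by their number of approvals, and let $F$ be the
first $k-1$. Give the last seat to the candidate $c\notin F$ with the most
supporters among the voters who approve no member of $F$.

\begin{theorem}
\label{th:reserved}
For $k\ge2$, AV with a reserved seat is a resolute polynomial-time rule that
satisfies strong SMWPI and strong SMWOPI and has threshold at most $1/3$.
\end{theorem}

\begin{proof}
Let $G\subseteq F\cup\{c\}$. Under either kind of change, each member of $G$
gains one approval and all other totals stay the same. So no member of $G$
moves down the ranking and no other candidate moves up. If $F'$ is the new set
of the first $k-1$ candidates, then
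$G\cap F\subseteq F'\subseteq F\cup\{c\}$. We are done if $c\notin G$ or
$c\in F'$.

Otherwise $c\in G$ and $F'=F$. If the new or changed ballot meets $F$, its
voter counts for nobody in the contest for the last seat, and she did not
count for $c$ before. If it does not meet $F$, then $G=\{c\}$ and the only
effect is one more vote for $c$. In both cases $c$ keeps the last seat.

Suppose now that $s$ voters who approve a candidate $z$ are ignored. The first
candidate in the ranking has at least $s$ supporters. Since $c$ was preferred
to $z$, it has at least $s$ supporters who approve no member of $F$. These two
sets of voters and the ignored set are pairwise disjoint, so $3s\le n$.
\end{proof}

\section{Unrestricted support monotonicity}
\label{sec:unres}

Strong SMWOPI does not protect the winners that the voter already approved.
The unrestricted axiom does, since they may be included in $G$.

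\begin{example}
\label{ex:sav}
Let $k=2$ and $C=\{a,b,c\}$. Two voters approve $\{a\}$, three approve
$\{b,c\}$, and one approves $\{c\}$. The SAV scores of $a,b,c$ are $2$, $3/2$
and $5/2$, so $\{a,c\}$ is the only winning committee. Let the first two
voters add $G=\{a,c\}$, one after the other. The score of $a$ falls to $1$,
and $\{b,c\}$ becomes the only winning committee. Hence SAV fails unrestricted
SMWOPI.
\end{example}

AV satisfies the unrestricted axiom, both with ties and with ties broken by a
fixed order of the committees. Indeed, a committee that contains $G$ gains
$|G\setminus A_i|$ points, and no committee gains more. Its threshold is at
most $1/2$, because the common candidate of an ignored majority would have
more approvals than every winner. Among Pareto optimal rules nothing better is
possible, however many ties are allowed.

\begin{theorem}
\label{th:pareto}
Let $k\ge2$. Every Pareto optimal rule that satisfies unrestricted SMWOPI has
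threshold at least $1/2$.
\end{theorem}

\begin{proof}
Suppose that $\tau(R)<\frac{s}{2s+1}$ for some positive integer $s$. Choose a
set $Z$ of $k-1$ candidates and two candidates $a,b\notin Z$. Let $s$ voters
approve $\{a\}$, let $s$ voters approve $Z\cup\{b\}$, and let one voter approve
$Z$. Every winning committee contains $a$. It also contains each $z\in Z$.
Otherwise it would have a member outside $Z\cup\{a\}$, and replacing that
member with $z$ would be a Pareto improvement. So $Z\cup\{a\}$ is the only
winning committee.

Let the first $s$ voters add $G=Z\cup\{a\}$ in turn. By condition (ii),
$Z\cup\{a\}$ remains the only winning committee. The resulting election can
also be reached with the roles of $a$ and $b$, and of the two groups of voters,
exchanged. So its only winning committee is $Z\cup\{b\}$ as well, a
contradiction.
\end{proof}

Without Pareto optimality a rule can escape this argument by dropping a popular
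candidate, and it may choose that candidate in an arbitrary way. We show that,
for a resolute rule, this freedom is worth at most a logarithmic factor.

The idea is to count the voters who could rescue the loser by approving it. A
low threshold gives this power to a voter with an empty ballot, and
monotonicity passes it on to almost every voter. However, in a suitably chosen
random election the loser is often more than one approval away from being
elected.

\begin{theorem}
\label{th:log}
Let $m=k+1$ and $L=\lceil\log_2 m\rceil+1$. Every resolute rule that satisfies
unrestricted SMWOPI has threshold at least $\frac{1}{10L}$.
\end{theorem}

\begin{proof}
Let $n=10L$ and suppose that $\tau(R)<1/n$. We only consider elections with $n$
voters. Each of them has exactly one unelected candidate, the \emph{loser}. If
some voter approves only $x$, then $x$ is not the loser.

Call a voter \emph{pivotal} if she does not approve the loser, and the loser
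would be elected if she added it to her ballot. We bound the expected number of
pivotal voters from both sides in the following random election. Independently
for each candidate, draw a size $s\in\{0,\ldots,L\}$ with probability
\begin{displaymath}
p_s=\frac{2^s}{2^{L+1}-1},
\end{displaymath}
and let the supporters of that candidate be a uniformly random set of $s$
voters.

\emph{Lower bound.} Fix a voter $i$ and the ballots of all the other voters. Let
$\ell(B)$ be the loser when $i$ casts $B$. The axiom says that
\begin{equation}
\ell(B)\notin G\quad\Longrightarrow\quad\ell(B\cup G)\notin G.
\label{eq:loser}
\end{equation}
Put $x=\ell(\emptyset)$ and $y=\ell(\{x\})$, so that $y\ne x$. We claim that $i$
is pivotal whenever her ballot $B$ contains neither $x$ nor $y$.

Let $z=\ell(B)$. Applying~\eqref{eq:loser} to the empty ballot with $G=B$ shows
that $z\notin B$. If $z\ne x$, apply~\eqref{eq:loser} to the empty ballot with
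$G=B\cup\{z\}$, which does not contain $x$. If $z=x$, apply it to the ballot
$\{x\}$ with $G=B\cup\{x\}$, which does not contain $y$. In both cases
$\ell(B\cup\{z\})\ne z$, and the claim follows.

Conditionally on the other ballots, the candidates $x$ and $y$ are fixed, and
the approvals of $i$ are independent across candidates. Consider a candidate
with $s$ supporters other than $i$. If $s=L$, then $i$ does not approve it. If
$s<L$, the odds that she approves it are
\begin{displaymath}
\frac{p_{s+1}\big/\binom{n}{s+1}}{p_s\big/\binom{n}{s}}
=\frac{2(s+1)}{n-s}<\frac29 .
\end{displaymath}
So she approves neither $x$ nor $y$ with probability at least $(9/11)^2>2/3$.
The expected number of pivotal voters is therefore greater than $2n/3$.

\emph{Upper bound.} Fix a candidate $z$ and the supporters of all the other
candidates. Let $\mathcal{D}$ be the family of the sets $S\subseteq N$ such that
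$z$ is the loser when its set of supporters is $S$. By the axiom with $G=\{z\}$,
this family is closed under taking subsets. Let $a_s$ be the fraction of the
sets of size $s$ that belong to $\mathcal{D}$. The conditional probability that
$z$ is the loser is $P_z=\sum_{s=0}^{L}p_sa_s$.

There are $a_s\binom ns(n-s)$ pairs $(S,i)$ with $S\in\mathcal{D}$, $|S|=s$ and
$i\notin S$. Since $\mathcal{D}$ is closed under subsets, the number of these
pairs with $S\cup\{i\}\in\mathcal{D}$ is
\begin{displaymath}
a_{s+1}\binom{n}{s+1}(s+1)=a_{s+1}\binom ns(n-s).
\end{displaymath}
The remaining pairs are exactly those in which $z$ is the loser and $i$ is
pivotal. In particular $a_s\ge a_{s+1}$.

Let $X_z$ be the number of pivotal voters if $z$ is the loser, and zero
otherwise. Using $p_s-p_{s-1}=p_s/2$, its conditional expectation is
\begin{align*}
\sum_{s=0}^{L}p_s(n-s)(a_s-a_{s+1})
&\le n\sum_{s=0}^{L}p_s(a_s-a_{s+1})\\
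&\le n\Bigl(p_0a_0+\frac12\sum_{s=1}^{L}p_sa_s\Bigr)
\le\frac n2\,(p_0+P_z).
\end{align*}
Now average over the supporters of the other candidates and sum over $z$. There
is always exactly one loser, so the averages of the $P_z$ add up to $1$. Also
$2^{L+1}\ge4m$ and $m\ge2$, which give $mp_0\le\frac{m}{4m-1}\le\frac27$. The
expected number of pivotal voters is thus at most
\begin{displaymath}
\frac n2\Bigl(\frac27+1\Bigr)=\frac{9n}{14}<\frac{2n}{3},
\end{displaymath}
which contradicts the lower bound.
\end{proof}

The small electorate is not essential. Implication~\eqref{eq:loser} remains
valid when a bloc of voters adds $G$ one after another, so the proof works for
every $n$ divisible by $10L$.

The proof goes beyond strong SMWOPI in one place only, the case $z=x$. It
therefore also says something about the original axiom. Let $m=k+1$, and let a
resolute rule satisfy strong SMWOPI with threshold below $\frac1{10L}$. Then
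there is an election in which a voter approves a single candidate, that
candidate wins, and she makes it lose by also approving some other winners.

Theorem~\ref{th:log} excludes JR when $k$ is large. Small committees can be
handled with the profiles that Peters~\cite{peters} used for strategyproofness.
We replace his chain of profiles with a count.

\begin{theorem}
\label{th:small}
Let $k\ge3$ and $m=k+1$. No resolute rule satisfies JR and unrestricted SMWOPI.
\end{theorem}

\begin{proof}
Take $n=k$, so that under JR a candidate who is alone on some ballot is elected.
For an ordering $(c_0,c_1,\ldots,c_k)$ of $C$ and a voter $i$, let
$\mathcal{E}_i$ be the election in which $i$ approves $\{c_0,c_i\}$ and every
other voter $j$ approves $\{c_j\}$. Its loser is $c_0$ or $c_i$. Say that $i$
\emph{marks} the ordering if the loser is $c_i$.

Exchanging $c_0$ and $c_i$ in the ordering does not change $\mathcal{E}_i$, so
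each voter marks exactly half of the orderings. As $k\ge3$, some ordering is
marked by two voters $i$ and $j$. Let $\mathcal{E}$ be the election in which $i$
approves $\{c_0,c_i\}$, $j$ approves $\{c_0,c_j\}$, and every other voter $h$
approves $\{c_h\}$. It arises from $\mathcal{E}_i$ when $j$ adds the winners
$\{c_0,c_j\}$, and from $\mathcal{E}_j$ when $i$ adds the winners $\{c_0,c_i\}$.
So $c_0$, $c_i$ and $c_j$ all win in $\mathcal{E}$. By JR every other candidate
wins too, which is impossible.
\end{proof}

\section{Related Work}
\label{sec:relw}

The closest work is that of S\'anchez-Fern\'andez and Fisteus~\cite{sff}. They
prove strong SMWOPI for AV and SAV and give counterexamples for PAV and CC.
Theorem~\ref{th:char} and Corollary~\ref{cor:thiele} turn these four cases into a
classification. The linear part of Lemma~\ref{lem:suff} is a small extension of
their argument. The linear rules are the ballot size weighted approval voting
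rules of Dong and Lederer~\cite{dl}.

Lackner and Skowron~\cite{book} state the axiom without the disjointness
condition, but they list SAV among the rules that satisfy it. In view of
Example~\ref{ex:sav}, they probably intend the original version.
Theorems~\ref{th:avcc} and~\ref{th:pareto} show that the two versions allow
different thresholds. In earlier work~\cite{ls18} the same authors study a
stronger monotonicity axiom, which protects the whole winning committee, and use
it to characterize the dissatisfaction counting rules.

Peters~\cite{peters} proves that no resolute rule combines weak forms of
proportionality, strategyproofness and efficiency when $k\ge3$ divides $n$.
Kluiving et al.~\cite{kluiving} obtain an impossibility of this kind for
irresolute Pareto optimal rules. Reaching one profile from two others that demand
different outcomes, as we do in Theorems~\ref{th:pareto} and~\ref{th:small}, is a
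device of Peters' proof. His theorem concerns a different axiom and groups of
size $n/k$, whereas Theorem~\ref{th:log} concerns groups of size
$\Omega(n/\log k)$. Two ingredients of our proof of Theorem~\ref{th:log} are
familiar from other areas. The count of pairs $(S,i)$ is the one behind the local
LYM inequality. Exponentially distributed scores are a standard way to separate
the best of many options from the runner-up, as in the work of Kalai and
Vempala~\cite{kv}.

Some positive results are known for rules that return every proportional
committee. Dong and Peters~\cite{dp} observe that a committee that provides PJR+
or EJR+, two strengthenings of PJR and EJR, still does so after its members gain
approvals. This gives condition (i) of Definition~\ref{def:mon} for existing
voters, but it does not address condition (ii). J.~Peters~\cite{jp} proves a
result in the same spirit for ranked ballots and single candidates.

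\section{Conclusions and future work}

Every counting rule satisfies strong SMWPI, and PAV shows that this class also
contains highly proportional rules. We have seen that strong SMWOPI leaves very
little of this proportionality. With at least $2k$ candidates, the best threshold
of a counting rule is $1/3+O(1/k)$, and adding the CC score to the AV score
achieves it asymptotically. Under the unrestricted axiom, AV has the best
threshold among Pareto optimal rules, and in the worst case over candidate sets
it is within a logarithmic factor of the best among resolute rules.

Several questions are not answered here. Under the original axiom we have no lower
bound for resolute rules in general, and we know of none whose threshold is below
$1/3$ for all candidate sets. Reserving a second seat in
Theorem~\ref{th:reserved} does not work directly, because a change in the holder
of the first reserved seat can displace the holder of the second. It would be
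interesting to know whether the threshold of a resolute rule can tend to zero as
$k$ grows. We also do not know whether the logarithm in Theorem~\ref{th:log} is
necessary. Finally, we have not decided whether some rule outside the classes
studied here satisfies EJR and strong SMWOPI.

\end{document}
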